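# Half of the Coordinates: A Sharp Threshold for Partially Observed Trajectory Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observed trajectory inference asks for the law of a latent diffusion, given unpaired samples of a lower-dimensional function of its state. Gu, Chien and Greenewald studied this problem under a qualitative condition, ensemble observability, and gave no statistical rate. We determine how many coordinates must be observed for a fast rate to be possible. Consider a diffusion on the $d$-torus with known analytic drift and unknown initial law, observed through an analytic submersion onto the $k$-torus. The target is the trajectory law from a positive time onward, in total variation. If $d\ge 2k+3$, no estimator converges at any polynomial rate, whatever the drift, the observation map and the sampling times. If $d=2k+2$, the rate $n^{-1/2+o(1)}$ is impossible at small times. If $d\le 2k+1$, that rate is attained for every constant drift and almost every analytic observation map. The critical number of coordinates is therefore exactly $\lfloor d/2\rfloor$. Below the threshold, Brownian motion is still ensemble observable for almost every map, and its minimax risk is $\exp(-(\log n)^{2k/(d-2)+o(1)})$.

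## 1 Introduction

Many populations can be measured only through snapshots, in which each individual appears once and only part of its state is recorded. Gu et al. (2025) model this situation by a latent diffusion on a compact space together with a known observation map. Their central assumption is that the exact output marginals determine the latent ones. It is natural to ask whether their qualitative theory can be upgraded to a useful rate.

There is reason for optimism. Diffusion makes the latent marginals very smooth, and under full observation they can be estimated at a nearly parametric rate in every dimension. We show that for analytic systems this can survive the loss of half of the coordinates, and no more.

The threshold comes from a count. At precision $e^{-L}$, a diffused density in $d$ variables has about $L^{d/2}$ degrees of freedom. The observed density is analytic in $k$ space variables and in time, so it has at most about $L^{k+1}$. This suggests the condition $d/2<k+1$. The lower bound makes the count rigorous. The harder direction is to show that one time-invariant observation map can use enough of these degrees of freedom, including those contributed by time.

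**Related works** Lavenant et al. (2024) and Chizat et al. (2022) developed minimum entropy trajectory inference for a fully observed state. Rates in that setting are given by Yao et al. (2025) for densities and in arXiv:2612.36014 for velocity fields. Zeng et al. (2016) introduced ensemble observability for deterministic linear systems, and Gu et al. (2025) extended it to diffusions. Recent work with hidden states fits finitely many parameters given the initial law (Wang & Jacobs, 2026), linear latent dynamics (Marecek et al., 2026), or lifted SDEs (Wang et al., 2026). We know of no earlier minimax rate or dimension threshold for the problem considered here.

Our lower bound belongs to the compression arguments for instability of Mandache (2001) and Koch et al. (2021). Green et al. (2024) count dimensions of eigenspaces to rule out observing the heat equation from finitely many points. Our upper bound follows the covering strategy of prevalent embedding theorems (Sauer et al., 1991; Hunt & Kaloshin, 1999), and our stratification by spectral support resembles the treatment of periodic orbits by Sauer et al. Those theorems concern finite-dimensional sets and data that are linear in the observable. Here the set is infinite-dimensional and the dependence is nonlinear. To handle this we prove an inequality for polynomials on a random analytic graph, of the kind studied by Coman & Poletsky (2007) and Brudnyi (2016). Its proof borrows two devices from transcendence theory: interpolation determinants (Laurent, 1994), and multiplying one relation by monomials to obtain many.

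**Notation** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure, and $\hat f$ denotes Fourier coefficients. We write $g_\sharp\nu$ for a pushforward and $\|\nu\|_1$ for the total variation norm. The set $\mathcal M$ consists of the signed measures on $\mathbb T^d$ with $\|\nu\|_1\le2$. The space $E_q$ consists of the real trigonometric polynomials whose frequencies satisfy $|\xi|^2=q$. A *strip* is a set $\{|\operatorname{Im}x|\le\rho\}$. Positive constants $c,C$ may change between lines and may depend on the model.

## 2 Latent Trajectory Inference and Its Minimax Risk

Let $1\le k<d$ and $\tau>0$. As in Gu et al. (2025), the latent state $X_t\in\mathbb T^d$ solves
$$dX_t=-b(t,X_t)\,dt+\sqrt\tau\,dB_t,\qquad b=\Xi+\nabla\Psi,\qquad t\in[0,1],$$
where $\Xi$ is the dynamics prior and $\Psi$ is a potential. Its marginals are $\mathbf P_t=S_t\mathbf P_0$. Here $S_t=S_{0,t}$, and $S_{s,t}$ is the propagator of
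$$\partial_tf=\tfrac\tau2\Delta f+\operatorname{div}(bf).$$
The map $g:\mathbb T^d\to\mathbb T^k$ is known. The statistician chooses times $t_1,\dots,t_n\in[0,1]$, with repetitions allowed, and receives independent samples $Y_i\sim g_\sharp\mathbf P_{t_i}$.

**Assumption 2.1 (Dynamics).** The drift $b$ is known and real-analytic on a neighborhood of $[0,1]\times\mathbb T^d$.

This assumption is in force throughout. Knowing $\Psi$ only helps the statistician, so our lower bounds also apply to any class of unknown potentials that contains an analytic one.

**Definition 1 (Nearly parametric systems).** For $t\in(0,1]$, let
$$\operatorname{Risk}_n(t)=\inf_{t_1,\dots,t_n}\ \inf_{\hat{\mathbf P}_t}\ \sup_{\mathbf P_0}\ \mathbb E\|\hat{\mathbf P}_t-\mathbf P_t\|_1,$$
where $\mathbf P_0$ ranges over all probability measures. The pair $(b,g)$ is *nearly parametric* if $\operatorname{Risk}_n(t)\le n^{-1/2+o(1)}$ for every $t\in(0,1]$.

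By the Markov property, $\operatorname{Risk}_n(t)$ is also the minimax total variation risk for the law of the whole trajectory $(X_s)_{t\le s\le1}$. It is always at least $c_tn^{-1/2}$ (Appendix A).

**Almost every analytic map** Fix any analytic $g_0:\mathbb T^d\to\mathbb T^k$ and any $\sigma\in(0,1)$. "Almost every analytic $g$" refers to the random map
$$g(x)=g_0(x)+\sum_{\alpha,\beta\in\mathbb N_0^d}\sigma^{1+|\alpha|+|\beta|}\,\theta_{\alpha\beta}\,(\sin x)^\alpha(\cos x)^\beta\pmod{2\pi},\tag{1}$$
where the $\theta_{\alpha\beta}$ are independent and uniform on $[-1,1]^k$. If $g_0$ is a coordinate projection and $\sigma$ is small, every realization is an analytic submersion close to $g_0$.

## 3 The Threshold

### 3.1 A lower bound for every analytic system

**Theorem 3.1 (Lower bound).** Let $g$ be an analytic submersion and let $d\ge2k+2$. There is a constant $C$ such that, for every $t\in(0,1]$ and all $n\ge n_0(t)$,
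$$\operatorname{Risk}_n(t)\ge\exp\Big(-C\,t^{1-2/d}(\log n)^{(2k+2)/d}\Big).$$
This holds even if $\mathbf P_0$ is known to have a density between $1/2$ and $3/2$.

For $d\ge2k+3$ the bound decays more slowly than every power of $n$. For $d=2k+2$ it equals $n^{-Ct^{k/(k+1)}}$, whose exponent tends to zero with $t$. The proof is in Appendix A.

### 3.2 Attaining the threshold

**Theorem 3.2 (Upper bound).** Suppose that either

1. $d\le2k-1$, or
2. $d\le2k+1$ and $b$ is constant.

Then for almost every analytic $g$, every $t\in(0,1]$ and all $n\ge n_0(g,t)$,
$$\operatorname{Risk}_n(t)\le n^{-1/2}\exp\big(C(\log n)^{1-1/(12d)}\big).$$

The proof is in Appendix B. The two theorems give the following at once.

**Corollary 3.3 (Half of the coordinates).** For every $d\ge2$ and $\tau>0$, the least $k$ for which some analytic drift and some analytic submersion $\mathbb T^d\to\mathbb T^k$ form a nearly parametric pair is $\lfloor d/2\rfloor$. For $d\ge3$ and any prescribed analytic drift, the least such $k$ is $\lfloor d/2\rfloor$ or $\lfloor d/2\rfloor+1$.

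### 3.3 Below the threshold

The obstruction in Theorem 3.1 is present even when the model is identifiable.

**Theorem 3.4 (Exact exponent for Brownian motion).** Let $b=0$ and $d\ge2k+2$. In (1), let $g_0$ be a submersion and let $\sigma$ be small. For almost every $g$, the marginals $(g_\sharp\mathbf P_s)_{0\le s\le1}$ determine $\mathbf P_0$, and for every $t\in(0,1]$,
$$\operatorname{Risk}_n(t)=\exp\Big(-(\log n)^{\frac{2k}{d-2}+o(1)}\Big).$$

Thus one observed angle gives ensemble observability in every dimension, and that condition does not detect the threshold.

### 3.4 The estimator

All our upper bounds use the same estimator, which needs only $O(\log n)$ snapshots.

1. Put $L=\lfloor\frac12\log n-2\log\log n\rfloor$, and draw $\lfloor n/L\rfloor$ samples at each time $j/L$, $1\le j\le L$.
2. At each time, compute the empirical mean of $e^{i\omega\cdot Y}$ for all $\omega\in\mathbb Z^k$ with $|\omega|_\infty\le L^d$.
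3. From a fixed weakly dense sequence of probability measures, take the first $\hat{\mathbf P}_0$ whose predicted means are all within $e^{-L}/2$ of the empirical ones. If there is none, take the uniform law. Output $\hat{\mathbf P}_t=S_t\hat{\mathbf P}_0$.

We make no claim about computational efficiency.

## 4 Examples

**Small dimensions** One generic analytic angle recovers a Brownian population on $\mathbb T^3$ at the rate $n^{-1/2+o(1)}$. On $\mathbb T^5$, no analytic drift and analytic submersion onto the circle give a polynomial rate. The same is true of any analytic model on $\mathbb T^9$ in which three coordinates are recorded. These are the dimensions of a position, velocity and acceleration model in space with only the position observed.

**The role of the observation model** Analyticity cannot be weakened to smoothness in Theorem 3.1. With sensor noise, however, a stronger obstruction holds for every map.

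**Proposition 4.1.**

1. For every $d\ge2$ and every analytic drift, some $C^\infty$ submersion $g:\mathbb T^d\to\mathbb T^1$ satisfies the bound of Theorem 3.2.
2. Let $g$ be any measurable map, and add independent $\mathcal N(0,\varsigma^2I)$ noise, $\varsigma>0$, to each $Y_i$ modulo $2\pi$. If $d\ge k+2$, then for $n\ge n_0(t)$,
$$\operatorname{Risk}_n(t)\ge\exp\big(-Ct^{1-2/d}(\log n)^{(k+2)/d}\big).$$

**Minimum entropy** We do not use the consistency theorem of Gu et al. (2025, Thm. 3.1), which needs a further hypothesis as stated. Take $dX_t=dt+\sqrt\tau\,dB_t$ on $\mathbb T^1$, with $\Psi=0$ known and $g=\cos$. This system is ensemble observable, because
$$\mathbb E\cos(jX_t)=e^{-\tau j^2t/2}\operatorname{Re}\big(e^{ijt}\,\mathbb Ee^{ijX_0}\big).$$
Let $\mathbf W$ be its stationary path law. Their estimator $\mathbf R$ minimizes entropy relative to $\mathbf W$ plus a function of the output marginals. By conditional Jensen, $d\mathbf R/d\mathbf W$ depends only on the path $\cos X$.

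Let $D$ be the lifted displacement over $[0,1]$, which is a continuous function of the path. By Girsanov's formula, $e^{-D/\tau}\mathbf R$ is invariant under $X\mapsto-X$. This property passes to weak limits, by testing against functions supported where $D$ is bounded. The true law has it only if $\mathbf P_0$ is even.

## 5 Conclusion

For analytic submersions of the torus, a nearly parametric theory of partially observed trajectory inference is possible exactly when $k\ge\lfloor d/2\rfloor$. Several questions remain. We do not know whether a polynomial rate is attainable at $d=2k+2$, or whether every analytic drift admits $k=\lfloor d/2\rfloor$. Our noiseless lower bound does not cover maps with critical points, and our upper bounds require a known potential.

## A Proofs for the Lower Bounds

Fix $\rho,\delta_0>0$ such that $b(z,\cdot)$ is holomorphic in $z$ and satisfies $\sum_\xi|\hat b(z,\xi)|e^{\rho|\xi|}\le C$ for complex $z$ within $2\delta_0$ of $[0,1]$. Let $\mathcal H$ be the space with norm
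$$\|f\|_{\mathcal H}^2=\sum_\xi e^{2\rho|\xi|}|\hat f(\xi)|^2.$$
Multiplication by $b(z,\cdot)$ is bounded on $\mathcal H$, and $|f|\le C\|f\|_{\mathcal H}$ on the strip of width $\rho/2$. The proofs use Lemmas A.1 and A.2, which follow them.

**Proof of Theorem 3.1.** Let $\delta=\delta_0t$, and let $K,m$ be integers chosen below. For a real, mean-zero trigonometric polynomial $f$ with frequencies $|\xi|\le m$, put
$$f_s=S_{-\delta,s}f,\qquad U_\omega(s)=\int f_s\,e^{i\omega\cdot g}.$$
Choose a $\delta/4$-dense set of at most $C/t$ points of $[0,1]$. Require $U_\omega$ to vanish to order $K$ at each of them, for all $|\omega|\le K$. These are at most $CK^{k+1}/t$ real linear conditions on $f$. They have a solution with $\|f\|_2=1$ when
$$m=\big\lceil C_1(K^{k+1}/t)^{1/d}\big\rceil$$
and $C_1$ is large enough.

By Lemmas A.1(i) and A.2, $U_\omega$ is holomorphic and bounded by $Ce^{\rho m-c|\omega|}$ on the $\delta/2$-neighborhood of $[0,1]$. For $|\omega|\le K$, the Schwarz lemma gains a factor $2^{-K}$ on $[0,1]$. Hence
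$$\sup_{0\le s\le1}\|g_\sharp f_s\|_1\le\sup_s\sum_\omega|U_\omega(s)|\le Ce^{\rho m-cK}.\tag{2}$$
For fixed $t$ we have $m=O(\sqrt K)$. Taking $K=\lceil C_2\log n\rceil$ therefore makes (2) at most $n^{-2}$ for $n\ge n_0(t)$. The constants $C_1,C_2$ do not depend on $t$.

Let $\mathbf P_0^\pm$ have densities $1\pm\epsilon f_0$, where $\epsilon=ce^{-\rho m}\le1$ is small enough that $|\epsilon f_0|\le1/2$. For any sampling times, the two laws of the data differ by at most $2/n$ in norm. Le Cam's two-point inequality and Lemma A.1(iii) give
$$\operatorname{Risk}_n(t)\ge\frac\epsilon2\|f_t\|_1\ge\frac{\epsilon\|f_t\|_2^2}{2\|f_t\|_\infty}\ge c\,e^{-2\rho m-Ctm^2}.$$
Since $m\to\infty$, this is eventually at least $e^{-(C+1)tm^2}$, which is the claimed bound. ∎

**Proof of Proposition 4.1(2).** The noise multiplies $U_\omega$ by $e^{-\varsigma^2|\omega|^2/2}$, and this factor replaces Lemma A.2. To obtain (2) for the noisy laws, it suffices to impose the vanishing conditions for $|\omega|\le\sqrt K$. The same proof then applies with $m=\lceil C_1(K^{k/2+1}/t)^{1/d}\rceil$. ∎

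**Proof of the lower bound in Theorem 3.4.** By counting lattice points, some $q\in[Q,2Q]$ has $\dim E_q\ge cQ^{d/2-1}$. Take $Q=CK^{2k/(d-2)}$. Then some $f\in E_q$ with $\|f\|_2=1$ has $\int fe^{i\omega\cdot g}=0$ for all $|\omega|\le K$. The solution $f_s=e^{-\tau qs/2}f$ satisfies (2) with $m=\sqrt q=O(\sqrt K)$. The two-point argument gives $\operatorname{Risk}_n(t)\ge\exp(-C(\log n)^{2k/(d-2)})$. ∎

For the general bound $\operatorname{Risk}_n(t)\ge c_tn^{-1/2}$, use the initial densities $1\pm cn^{-1/2}\cos x_1$. Hellinger distance decreases under diffusion and observation, and $S_t\cos x_1\ne0$ by Lemma A.1(iii).

### A.1 Parabolic and oscillatory estimates

**Lemma A.1.** The following hold, with constants independent of $\delta$.

(i) For $0<\delta\le\delta_0$ and $f\in\mathcal H$, the map $s\mapsto S_{-\delta,s}f$ extends holomorphically to the $\delta/2$-neighborhood of $[0,1]$, with $\mathcal H$-norm at most $C\|f\|_{\mathcal H}$.

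(ii) For $0\le s<s+h\le1$, we have $\|S_{s,s+h}f\|_2\le C\|f\|_2$ and $\|S_{s,s+h}f\|_{\mathcal H}\le e^{C/h}\|f\|_2$.

(iii) If $f$ is real with frequencies $|\xi|\le m$, where $m\ge1$, then $\|S_{-\delta,t}f\|_2\ge e^{-C(t+\delta)m^2}\|f\|_2$ for $0\le\delta\le\delta_0$.

(iv) Fix $t>0$. For $s\in[t/2,1]$ and $L\ge1$, the set $S_s\mathcal M$ is bounded by $C_t$ in $L^2$ and is covered by $\exp(C_tL^{1+d/2})$ balls of $L^2$-radius $e^{-L}/3$.

*Proof.* (i) For $|\arg w|\le\pi/4$, the operator $e^{w\tau\Delta/2}$ is a contraction on $\mathcal H$, and $e^{w\tau\Delta/2}\operatorname{div}(b(z)\,\cdot)$ has norm at most $C|w|^{-1/2}$. Every $z$ in the stated neighborhood has $|\arg(z+\delta)|\le\pi/4$. Iterate Duhamel's formula along the segment from $-\delta$ to $z$. The $j$-th term is holomorphic in $z$. With $u_{j+1}=1$, its norm is at most
$$C^j\|f\|_{\mathcal H}\int_{0<u_1<\dots<u_j<1}\prod_{i=1}^j(u_{i+1}-u_i)^{-1/2}\,du=\frac{(C\sqrt\pi)^j}{\Gamma(1+j/2)}\|f\|_{\mathcal H}.$$
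These bounds are summable.

(ii) The same series with $\rho=0$ gives the first bound. For the second, use the weight $e^{\rho u|\xi|/h}$ at time $s+u$. A heat factor of duration $w$ then contributes
$$e^{-\tau w|\xi|^2/2+\rho w|\xi|/h}\le e^{-\tau w|\xi|^2/4}\,e^{\rho^2w/(\tau h^2)}.$$
In each term of the series, the last factors multiply to $e^{\rho^2/(\tau h)}$.

(iii) We use the Dirichlet quotient, as in Bardos & Tartar (1973). Write the equation as $\dot f=-\mathcal Af+v$, where $\mathcal A=\frac\tau2(1-\Delta)$ and $\|v\|_2^2\le C\langle\mathcal Af,f\rangle$. The quotient $Q=\langle\mathcal Af,f\rangle/\|f\|_2^2\ge\tau/2$ satisfies
$$\dot Q=\frac{-2\|(\mathcal A-Q)f\|_2^2+2\langle(\mathcal A-Q)f,v\rangle}{\|f\|_2^2}\le\frac{\|v\|_2^2}{2\|f\|_2^2}\le CQ.$$
Thus $Q\le Cm^2$ throughout, and $\frac d{ds}\log\|f\|_2\ge-CQ\ge-Cm^2$.

(iv) The transition densities at time $t/4$ are bounded (Aronson, 1968), so $S_{t/4}\mathcal M$ is bounded in $L^2$. Next we use volume contraction (Constantin et al., 1985). Take $N$ solutions, and let $e_1,\dots,e_N$ be an orthonormal basis of their span at a given time. The logarithm of their Gram determinant has derivative
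$$2\sum_j\Big(-\frac\tau2\|\nabla e_j\|_2^2-\int e_j\,b\cdot\nabla e_j\Big)\le-\frac\tau2\sum_j\|\nabla e_j\|_2^2+CN\le-cN^{1+2/d}+CN.$$
The last step compares with the first $N$ eigenvalues of $-\Delta$. Hence the $N$-th singular value of $S_{t/4,s}$ is at most $Ce^{-ctN^{2/d}}$. Up to an error $e^{-L}/6$, the set $S_s\mathcal M$ thus lies in a bounded ball of dimension $C_tL^{d/2}$. Covering that ball proves the claim. ∎

**Lemma A.2.** If $g$ is an analytic submersion, then $|\int fe^{i\omega\cdot g}|\le Ce^{-c|\omega|}\|f\|_{\mathcal H}$ for all $\omega\in\mathbb Z^k$.

*Proof.* For $\omega\ne0$, let $e=\omega/|\omega|$ and $v=\nabla(e\cdot g)$. Then $|v|\ge c$ uniformly in $x$ and $e$. By Stokes' theorem we may move the contour to $x+i\epsilon v(x)$. For a small fixed $\epsilon$,
$$\operatorname{Im}\,e\cdot g(x+i\epsilon v(x))=\epsilon|v(x)|^2+O(\epsilon^2)\ge c.$$
On this contour the Jacobian is bounded and $|f|\le C\|f\|_{\mathcal H}$. ∎

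## B Proofs for the Upper Bounds

In this appendix $L$ is a large integer, and constants may depend on $t$. For $0<\kappa\le1/(12d)$ put
$$\Lambda=L^{1-2\kappa},\qquad G=L^{1-\kappa}.$$
We take $\kappa=1/(12d)$ except in the proof for Theorem 3.4. For Proposition 4.1(1) we replace (1) by
$$g(x)=x_1+\sigma\sum_{\eta\in\mathbb Z^d}e^{-|\eta|^{1/(4d+4)}}\big(\theta_\eta\cos(\eta\cdot x)+\theta'_\eta\sin(\eta\cdot x)\big),\tag{3}$$
with independent coefficients uniform on $[-1,1]$. For small $\sigma$ this is a smooth submersion onto $\mathbb T^1$.

### B.1 The main technical result

Define
$$|\nu|_L=\max\Big\{\Big|\int e^{i\omega\cdot g}\,d(S_{j/L}\nu)\Big|:1\le j\le L,\ |\omega|_\infty\le L^d\Big\}.$$

**Theorem B.1 (Stability).** Fix $t\in(0,1]$. Almost surely, for all large $L$, every $\nu\in\mathcal M$ with $|\nu|_L\le e^{-L}$ satisfies:

(a) $\|S_t\nu\|_1\le e^{-L+3G}$, in case 1 of Theorem 3.2 and for the map (3);

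(b) $\|S_t\nu\|_1\le e^{-L+41G}$, in case 2 of Theorem 3.2;

(c) $\|S_t\nu\|_1\le e^{-L^\gamma}$, in the setting of Theorem 3.4, for any fixed $0<\gamma<2k/(d-2)$.

**Proof of Theorem 3.2, Proposition 4.1(1) and the rest of Theorem 3.4.** The norm $\|S_t\nu\|_1$ is nonincreasing in $t$. Countably many values of $t$ and $\gamma$ therefore suffice, and one null set serves for all of them.

In Section 3.4 we have $\lfloor n/L\rfloor e^{-2L}\ge c(\log n)^3$. By Hoeffding's inequality, with probability at least $1-1/n$ all empirical means are within $e^{-L}/3$ of their expectations. On this event step 3 succeeds, and $|\hat{\mathbf P}_0-\mathbf P_0|_L\le e^{-L}$. The risk is then at most $2/n$ plus the bound of Theorem B.1, which gives the stated rates.

Finally, if two initial laws have the same output marginals, their difference $\nu$ has $|\nu|_L=0$ for all $L$. Then $S_t\nu=0$ for all $t>0$, so $\nu=0$. ∎

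To prove Theorem B.1, write either random map as $g=g_0+\sum_j\theta_jh_j$. Here the $\theta_j$ are scalar, $|h_j|\le1$, and the terms are listed by increasing degree or frequency. Put $M=L^{10d^2}$.

For $1\le\ell\le L^d$, let $A_\ell$ be the space of real mean-zero trigonometric polynomials on $\mathbb T^k$ with frequencies $|\omega|_\infty\le\ell$. Let $F$ be a finite-dimensional space of real functions on $\mathbb T^d$. We say that $g$ *hides* $F$ if
$$\Big|\int fe^{i\omega\cdot g}\Big|\le e^{-G}\|f\|_2\qquad\text{for all }f\in F,\ |\omega|_\infty\le\ell.$$
We say that $g$ is *transverse* to $F$ if
$$\max_{j\le M}\Big|\int\nabla_wR(x,g(x))\cdot h_j(x)\,dx\Big|\ge e^{-G/10}\|R\|_2\qquad\text{for all }R(x,w)\in F\otimes A_\ell.$$

The next two lemmas are proved in Sections B.2–B.4.

**Lemma B.2 (Small-ball estimate).** For large $L$ and any fixed $F$ of dimension $r\le L$, the probability that $g$ both hides $F$ and is transverse to $F$ is at most $\exp(-Gr\ell^k/2)$.

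**Lemma B.3 (Transversality).** In each of the following cases, almost surely for all large $L$, the map $g$ is transverse to all the listed spaces $F$ simultaneously.

(i) The map is (1), and $m(L)\ge0$, $\ell(L)\ge1$ are fixed integer sequences with
$$\ell+m\ell^{k/d}=O(L^{1-3\kappa}).\tag{4}$$
The space $F$ consists of trigonometric polynomials with frequencies $|\xi|_\infty\le m$.

(ii) The map is (1), $\ell=\lceil L^{1-3\kappa}\rceil$, and $F=\mathbb Rf$, where for a fixed constant $C_0$
$$\|f\|_{\mathcal H}\le e^{C_0\sqrt L}\|f\|_2.\tag{5}$$

(iii) The map is (3), $\ell=L^d$, and $F=\mathbb Rf$ with $f$ satisfying (5).

**Proof of Theorem B.1(a).** Choose $\ell$ as in Lemma B.3(ii) or (iii). In the first case $(3k+1)\kappa\le1/4$ and $k\ge(d+1)/2$. So in both cases
$$G\ell^k\ge L^{d/2+5/4}.$$

Let $\mathcal K$ be the set of functions $f=S_{j/L}\nu$, with $\nu\in\mathcal M$ and $j/L\in[t/2,t]$, that satisfy (5) and $\|f\|_2\ge e^{-L+2G}$. The constant $C_0$ is specified below. This set does not depend on $g$. By Lemma A.1(iv), a maximal $e^{-L}$-separated subset $\mathcal N\subset\mathcal K$ has at most $\exp(CL^{d/2+1})$ elements. Lemmas B.2 and B.3, a union bound and Borel–Cantelli show that, almost surely for large $L$, $g$ hides no line $\mathbb Rf'$ with $f'\in\mathcal N$.

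Suppose that $|\nu|_L\le e^{-L}$ and $\|S_t\nu\|_2>e^{-L+3G}$. By Lemma A.1,
$$e^{-L+2G}\le\|S_s\nu\|_2\le C\qquad(t/2\le s\le t).$$
This interval contains at least $c\sqrt L$ grid times spaced by $h=\lceil\sqrt L\rceil/L$. Between some two consecutive ones, the norm falls by a factor at most $e^{C\sqrt L}$. By Lemma A.1(ii), the function $f$ at the later time satisfies (5), for a constant $C_0$ that depends only on the dynamics and on $t$.

Thus $f\in\mathcal K$. A point $f'\in\mathcal N$ within $e^{-L}$ of $f$ has
$$\Big|\int f'e^{i\omega\cdot g}\Big|\le2e^{-L}\le e^{-G}\|f'\|_2\qquad(|\omega|_\infty\le\ell).$$
So $g$ hides $\mathbb Rf'$, a contradiction. ∎

The next proof uses time. A function spread over many eigenspaces generates a large space under the flow, and such a space is unlikely to be hidden. Functions concentrated on few eigenspaces have a small net.

**Proof of Theorem B.1(b).** Let $j_0=\lceil tL/2\rceil$. Choose $m=\lceil C\sqrt L\rceil$ so that, for every $\nu\in\mathcal M$, the frequencies $|\xi|>m$ contribute at most $e^{-L}$ to $\|S_{j_0/L}\nu\|_2$. Let $\ell=\lceil L^{(2d-3)/(4k)}\rceil$. Since $d\le2k+1$,
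$$\ell=O(L^{1-1/(4k)}),\qquad m\ell^{k/d}=O(L^{1-3/(4d)}),\qquad G\ell^k\ge L^{d/2+1/5}.$$
In particular (4) holds. Fixing $d-2$ coordinates and applying the divisor bound to sums of two squares gives
$$\dim E_q\le C_\epsilon(1+q)^{d/2-1+\epsilon}\qquad\text{for every }\epsilon>0.\tag{6}$$
A *component* of a function will mean its projection onto one of $E_0,\dots,E_{m^2}$. Define
$$r_i=\lceil L^{i/10}\rceil\quad(0\le i\le9),\qquad r_{10}=m^2+2,\qquad a_i=e^{-L+4(10-i)G}\quad(0\le i\le10).$$

*Step 1: nets.* For $i\le9$, consider the elements of $\bigoplus_{q\le m^2}E_q$ that have fewer than $r_{i+1}$ nonzero components and norm at most the constant $C_t$ of Lemma A.1(iv). Let $\mathcal N_i$ be a minimal $e^{-L}$-net of this set. By (6) with $\epsilon=1/20$,
$$\log|\mathcal N_i|\le Cr_{i+1}L^{d/2+1/20}\le Cr_iL^{d/2+3/20}=o(Gr_i\ell^k).\tag{7}$$

*Step 2: the space generated by the flow.* Suppose that $f'\in\mathcal N_i$ has at least $r_i$ components of norm at least $a_i/2$. Choose one frequency $\xi_p$ from each of $r_i$ such components, with $|\hat f'(\xi_p)|\ge a_iL^{-C}$. The operator $S_{1/L}$ multiplies this coefficient by
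$$z_p=\exp\big((-\tau|\xi_p|^2/2+\mathrm i\,b\cdot\xi_p)/L\big).$$
The moduli $|z_p|$ lie in $[c,1]$ and differ pairwise by at least $c/L$. By Lagrange interpolation at the $z_p$,
$$\Big\|\sum_{0\le j<r_i}c_jS_{j/L}f'\Big\|_2\ge a_iL^{-C}\max_p\Big|\sum_jc_jz_p^j\Big|\ge a_iL^{-Cr_i}\sum_j|c_j|\ge a_ie^{-G}\sum_j|c_j|.\tag{8}$$
The last step uses $r_9\log L=o(G)$. Hence
$$F_i(f')=\operatorname{span}\{S_{j/L}f':0\le j<r_i\}$$
has dimension $r_i$. By (7), Lemmas B.2 and B.3(i), and Borel–Cantelli, almost surely for large $L$ the map $g$ hides none of these spaces.

*Step 3: choosing the level.* Suppose that $|\nu|_L\le e^{-L}$ and that $f=S_{j_0/L}\nu$ has $\|f\|_2>e^Ga_0$. Let $n_i$ be the number of components of $f$ with norm at least $a_i$. Then $n_0\ge1=r_0$ and $n_{10}<r_{10}$. So some $i\le9$ has $n_i\ge r_i$ and $n_{i+1}<r_{i+1}$.

Delete the frequencies above $m$ and the components smaller than $a_{i+1}$, and round to a point $f'\in\mathcal N_i$. Then $\|f-f'\|_2\le La_{i+1}\le a_i/2$, so Step 2 applies to $f'$. Since $j_0+r_i\le L$, for $j<r_i$ and $|\omega|_\infty\le\ell$ we have
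$$\Big|\int(S_{j/L}f')\,e^{\mathrm i\omega\cdot g}\Big|\le e^{-L}+La_{i+1}\le e^{-2G}a_i.$$
By (8), $g$ hides $F_i(f')$, a contradiction. Therefore $\|S_t\nu\|_1\le\|f\|_2\le e^Ga_0=e^{-L+41G}$. ∎

**Proof of Theorem B.1(c).** Choose $\gamma<\gamma'<2k/(d-2)$, so that $\gamma'<1$. Choose $\kappa,\epsilon$ so small that
$$\gamma'(d/2-1+\epsilon)<k(1-3\kappa).$$
Put $Q=\lfloor L^{\gamma'}\rfloor$, $m=\lceil\sqrt Q\rceil$ and $\ell=\lceil L^{1-3\kappa}\rceil$. Condition (4) holds because $k/d\le1/2-1/d$.

By (6), the unit spheres of $E_0,\dots,E_Q$ have $e^{-G}/2$-nets of total size $\exp(o(G\ell^k))$. Lemmas B.2 and B.3(i) and Borel–Cantelli give, almost surely for large $L$,
$$\|f\|_2\le2e^G\max_{|\omega|_\infty\le\ell}\Big|\int fe^{i\omega\cdot g}\Big|\qquad(f\in E_q,\ q\le Q).\tag{9}$$

Let $|\nu|_L\le e^{-L}$, and let $\nu_q$ be the projection of $\nu$ onto $E_q$. For $|\omega|_\infty\le\ell$, put
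$$U(z)=\sum_qz^q\int\nu_qe^{i\omega\cdot g},\qquad V(s)=U(e^{-\tau s/2}).$$
Since $\|\nu_q\|_2\le2\sqrt{\dim E_q}$, the function $U$ is uniformly bounded on compact subsets of the unit disc. In particular $|V|\le C$ on $\operatorname{Re}s\ge1/4$.

We have $|V|\le e^{-L}$ at the $J=L/10+O(1)$ grid points in $[0.5,0.6]$. Between the extreme grid points, the Lagrange interpolant is at most $2^Je^{-L}$. By Cauchy's estimates, the interpolation error there is at most $C(0.4)^J$. Thus $|V|\le e^{-cL}$ on $[0.51,0.59]$.

The two-constants theorem now gives $|U|\le e^{-cL}$ on a fixed disc about $0$. The $q$-th coefficient of $U$ is therefore at most $C^qe^{-cL}$. Since $Q+G=o(L)$, (9) yields $\|\nu_q\|_2\le e^{-cL}$ for $q\le Q$. The terms with $q>Q$ contribute at most $e^{-cQ}$ to $\|S_t\nu\|_2$. The total is at most $e^{-L^\gamma}$ for large $L$. ∎

### B.2 The small-ball estimate

**Proof of Lemma B.2.** Condition on $\theta_j$ for $j>M$. Let $N=\dim(F\otimes A_\ell)$, so that $r\ell^k\le N\le L^C$. Take the orthonormal basis $R_1,\dots,R_N$ formed from an orthonormal basis of $F$ and the functions $\sqrt2\cos(\omega\cdot w)$ and $\sqrt2\sin(\omega\cdot w)$. Define
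$$\Phi:[-1,1]^M\to\mathbb R^N,\qquad\Phi_i(\theta)=\int R_i(x,g(x))\,dx.$$
The derivative $D\Phi$ is $L^C$-Lipschitz. Hiding implies $|\Phi(\theta)|\le\sqrt{2N}e^{-G}$. Transversality implies $|D\Phi(\theta)^\top u|\ge e^{-G/10}|u|$ for all $u\in\mathbb R^N$.

Tile $[-1,1]^M$ by equal cubes with side between $e^{-G/4}$ and $2e^{-G/4}$. Consider a cube containing a transverse point. At that point, choose $N$ columns of $D\Phi$ whose determinant has maximal modulus. By Cramer's rule, every column is a combination of these with coefficients at most $1$ in modulus. The chosen square matrix therefore has least singular value at least
$$e^{-G/10}/\sqrt{NM}\ge2e^{-G/8}.$$

The derivative varies by at most $e^{-G/8}$ on the cube. On any slice in which only the $N$ chosen coordinates vary, it follows that
$$|\Phi(\theta)-\Phi(\theta')|\ge e^{-G/8}|\theta-\theta'|.$$
The hiding points of the slice thus have diameter at most $2\sqrt{2N}e^{-7G/8}\le e^{-3G/4}$. Their relative volume in the slice is at most $e^{-GN/2}$. Integrate over the slices and sum over the cubes that contain a transverse point. ∎

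### B.3 Polynomials on a random analytic graph

All realizations of (1) extend holomorphically to a common strip, on which $\operatorname{Im}g$ is uniformly bounded.

**Lemma B.4.** Let $g$ be given by (1), and let $m,\ell$ satisfy (4). Almost surely for all large $L$, every complex trigonometric polynomial $R(x,w)$ with frequencies $|\xi|_\infty\le m$ and $|\omega|_\infty\le\ell$ satisfies
$$\sup_x|R(x,g(x))|\ge e^{-\Lambda}\|R\|_2.$$

*Proof.* Let $I$ be the set of integer pairs $(\xi,\omega)$ with $|\xi|_\infty\le2m$ and $|\omega|_\infty\le2\ell$. Let $N=|I|\le L^C$, and put
$$K=\big\lceil C_1(\ell+m\ell^{k/d})\log L\big\rceil$$
for a large constant $C_1$. By (4), $K\log L=o(\Lambda)$.

*Step 1: a germ with independent jets.* Put $a=\ell^{-k/d}$, and let $A$ be a $d\times k$ matrix with independent entries uniform on $[0,a]$. For $\omega\ne0$, the coordinates of $A\omega$ are independent. Each lies within $s$ of an integer with probability at most $4s(1+(a|\omega|_\infty)^{-1})$. Since $k<d$,
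$$\sum_{0<|\omega|_\infty\le4\ell}\Pr\big(\operatorname{dist}_\infty(A\omega,\mathbb Z^d)<s\big)\le Cs^d(\ell^k+a^{-d})<1$$
for $s=ca$ with $c$ small. So for some $A$, the $N$ points $\zeta=\xi+A\omega$, $(\xi,\omega)\in I$, are $s$-separated. Their diameter $D$ satisfies $D/s\le C(\ell+m\ell^{k/d})$.

A rescaled Chebyshev polynomial $p$ of degree at most $C(D/s)\log(2N)$ has $p(0)=1$ and $|p|\le1/(2N)$ on $[s^2,D^2]$. The matrix $\big(p(|\zeta-\zeta'|^2)\big)_{\zeta,\zeta'}$ is strictly diagonally dominant. Hence polynomials of degree at most $K$ interpolate arbitrary values at these points. Equivalently, the functions
$$e^{i\xi\cdot x+i\omega\cdot A^\top x},\qquad(\xi,\omega)\in I,$$
have linearly independent $K$-jets at $0$.

*Step 2: a determinant that is rarely small.* Use the local coordinates $u=\sin x$ near $0$. Consider the matrix with entries
$$\partial_u^\beta\exp\big(i\xi\cdot x+i\omega\cdot(g(x)-g(0))\big)\Big|_{u=0},\qquad|\beta|\le K,\quad(\xi,\omega)\in I.$$
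The derivatives of $\arcsin$ at $0$ are integers. So each entry is a polynomial with Gaussian integer coefficients in the variables
$$z_{\alpha,p}=\partial_u^\alpha g_p\big|_{u=0},\qquad1\le|\alpha|\le K,\quad1\le p\le k.$$
If $z_{\alpha,p}$ is given weight $|\alpha|$, each entry has weighted degree at most $K$. By Step 1, some $N\times N$ minor $\mathsf D(z)$ is a nonzero polynomial. Fix one. Its weighted degree is at most $NK$.

Condition on the $\theta_{\alpha\beta}$ with $\beta\ne0$. The $z_{\alpha,p}$ are then independent and uniform on intervals of length $2\alpha!\,\sigma^{1+|\alpha|}$. Let $\prod z_{\alpha,p}^{n_{\alpha,p}}$ be the lexicographically leading monomial of $\mathsf D$. Its coefficient has modulus at least $1$. Put $\epsilon=1/(NKL^2)$.

Factor $\mathsf D$ as a polynomial in its first variable $z_{\alpha,p}$, with the other variables fixed. Except with probability at most $n_{\alpha,p}\epsilon$, this variable is at distance at least $(\epsilon\sigma^2)^{|\alpha|}$ from every root. Repeat the argument for the leading coefficient, as a polynomial in the next variable, and continue. Outside an event of probability at most $NK\epsilon=L^{-2}$, we obtain
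$$|\mathsf D(z)|\ge(\epsilon\sigma^2)^{NK}\ge e^{-CNK\log L}.\tag{10}$$
By Borel–Cantelli, (10) holds almost surely for large $L$.

*Step 3: one small polynomial forces many small singular values.* For $U$ with frequencies in $I$, let $\mathsf JU\in\mathbb C^N$ list the $u$-derivatives of $U(x,g(x))$ at $0$ that are selected by the minor. Then $|\det\mathsf J|=|\mathsf D(z)|$. On a fixed strip, $|U(x,g(x))|\le e^{CK}\|U\|_2$. Cauchy's estimates give $\|\mathsf J\|\le e^{CK\log L}$.

Suppose that $R$ violates the lemma. Let $Q$ range over the trigonometric polynomials with the same frequency bounds as $R$. The products $U=RQ$ form a space of dimension at least $2^{-d-k}N$. Gelfond's inequality (Bombieri & Gubler, 2006, Lemma 1.6.11) gives
$$\|R\|_2\|Q\|_2\le e^{C(m+\ell)}\|RQ\|_2.$$
Hence $|U(x,g(x))|\le e^{-\Lambda+CK}\|U\|_2$ for real $x$. By the three-lines theorem, the bound $e^{-\Lambda/2+CK}\|U\|_2$ holds on the strip of half the width. Cauchy's estimates then give
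$$|\mathsf JU|\le e^{-\Lambda/2+CK\log L}\|U\|_2$$
on this whole space. Multiplying the singular values of $\mathsf J$, we obtain
$$|\mathsf D(z)|\le\exp\big(CNK\log L-2^{-d-k-1}N\Lambda\big).$$
Since $K\log L=o(\Lambda)$, this contradicts (10). ∎

### B.4 Transversality

**Proof of Lemma B.3.** We first record a consequence of (5). If $\|f\|_2=1$, then for any fixed $c_1>0$ and any ball $B$ of radius $L^{-c_1}$,
$$\sup_B|f|\ge e^{-C\sqrt L\log L}.\tag{11}$$
To see this, restrict $f$ to the complex line through the center of $B$ and a real point where $|f|\ge1$. The restriction is bounded by $Ce^{C_0\sqrt L}$ on a fixed strip. In that strip, a real segment of length $L^{-c_1}$ has harmonic measure at least $c/\log L$ from real points at bounded distance. The two-constants theorem gives (11).

Now let $R\in F\otimes A_\ell$ have norm $1$. It has mean zero in $w$, so $\|\partial_{w_p}R\|_2\ge k^{-1/2}$ for some $p$. Put
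$$v(x)=\partial_{w_p}R(x,g(x)).$$
In cases (ii) and (iii), write $R=f\otimes a$ with $\|f\|_2=\|a\|_2=1$.

*Cases (i) and (ii).* We claim that $\sup|v|\ge e^{-2\Lambda}$. In case (i) this follows from Lemma B.4.

In case (ii), $v=fv_1$ with $v_1=(\partial_pa)\circ g$. Lemma B.4 with $m=0$ gives $\sup|v_1|\ge k^{-1/2}e^{-\Lambda}$, while $|v_1|\le e^\Lambda$ on a fixed strip. By the three-lines theorem, $|v_1|\le C\sup_{\mathbb T^d}|v_1|$ on the strip of width $1/\Lambda$. Hence $|\nabla v_1|\le C\Lambda\sup|v_1|$, and $|v_1|$ is at least half its maximum on some ball of radius $1/L$. The claim follows from (11).

In both cases $|v|\le e^\Lambda$ on a fixed strip, so $|\hat v(\eta)|\le e^{\Lambda-c|\eta|}$. Together with the claim, this gives a frequency with $|\eta|_1\le C\Lambda$ and $|\hat v(\eta)|\ge e^{-3\Lambda}$.

Expand $e^{-i\eta\cdot x}$ into monomials $(\sin x)^\alpha(\cos x)^\beta$ of degree $|\eta|_1$. The moduli of the coefficients sum to $2^{|\eta|_1}$. So some term $h_j$ of (1), of degree at most $C\Lambda\le L$, satisfies
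$$\Big|\int\nabla_wR(x,g(x))\cdot h_j(x)\,dx\Big|\ge e^{-C\Lambda}\ge e^{-G/10}.$$
Its index is at most $k(L+1)^{2d}\le M$.

*Case (iii).* Here $v=f\cdot(a'\circ g)$ and $1\le\|a'\|_\infty\le L^C$. The map $g$ is onto and uniformly Lipschitz. By Bernstein's inequality, $a'\circ g$ has constant sign and modulus at least $1/2$ on some ball $B(x^0,c/\ell)$. Let
$$\chi(x)=\prod_{j=1}^d\Big(\frac{1+\cos(x_j-x_j^0)}2\Big)^{\ell^2L}.$$
Then $0\le\chi\le1$, $\chi\le e^{-cL}$ outside that ball, and $\chi\ge1/2$ on $B(x^0,L^{-d-1})$. From (11) and the bound $|\nabla f|\le Ce^{C_0\sqrt L}$ we get
$$\Big|\int v\,f\chi\Big|=\Big|\int f^2\chi\,(a'\circ g)\Big|\ge e^{-C\sqrt L\log L}.$$

Truncating $f$ at frequency $L^2$ changes $f\chi$ by at most $e^{-L}$ in norm. The result is a trigonometric polynomial of norm at most $1$ with frequencies $|\eta|\le L^{2d+2}$. Since $\|v\|_2\le L^C$, one of these frequencies has $|\hat v(\eta)|\ge e^{-C\sqrt L\log L}$. Its weight in (3) is at least $\sigma e^{-\sqrt L}$, and its two terms have index at most $M$. As $\sqrt L\log L=o(G)$, the map $g$ is transverse to $F$. ∎
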